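# Two-sided inconsistency thresholds for the arithmetic Heuristic Rating Estimation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arithmetic Heuristic Rating Estimation (HRE) method computes the weights of $k$ alternatives from pairwise comparisons and the known weights of $n-k$ reference alternatives. For $1<k<n$ and any irreducible reciprocal comparison matrix we give two positive thresholds, which depend only on the positions of the missing entries. If Harker's index of the non-reference block is below the first, the method has a unique positive solution. If the index reaches the second, no positive solution exists. When all comparisons with the references are known, both thresholds equal $(n-k)/(k-1)$. This removes the penalty for missing entries from a theorem of Szybowski, Kułakowski and Mazurek. For arbitrary irreducible patterns, an index of at most $\xi^2/((k-1)(k+1)^2)$ suffices, where $\xi\tanh\xi=1$, and the constant $\xi^2\approx1.439$ cannot be increased.

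## 1. Introduction

Pairwise comparison (PC) methods build a ranking from judgments about two alternatives at a time. Such judgments rarely agree with one another. Their inconsistency is usually measured by Saaty's index $CI$ [12] or, if some comparisons are missing, by Harker's index $\overline{CI}$ [7].

In Kułakowski's Heuristic Rating Estimation method [8], only $k$ of the $n$ alternatives need to be rated. The others are references with known weights. The geometric variant of the method always produces positive weights from irreducible data [10, 11]. The arithmetic variant leads to a linear system $A_kw=b$, which may be singular or may have a solution with negative coordinates.

Several sufficient conditions for the arithmetic variant are known. For complete matrices, Kułakowski [9] used M-matrices to show that a small Koczkodaj index guarantees a positive solution. For incomplete matrices, Kułakowski, Kędzior, Szybowski and Mazurek [11] related solvability to the comparison scale and the number of references. The closest result is due to Szybowski, Kułakowski and Mazurek [13, Theorem 19]. It states that $A_k$ is invertible if

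$$\overline{CI}(C_k)<\frac{n-k-s_{\rm MAX}+s_{\rm MIN}}{k-1},\tag{1}$$

where $C_k$ is the block of comparisons among the non-reference alternatives, and $s_{\rm MAX}$, $s_{\rm MIN}$ are the largest and smallest numbers of missing entries in its rows. The optimality example in [13] has $s_{\rm MAX}=s_{\rm MIN}$. Otherwise the right side of (1) need not be positive. Moreover, (1) does not cover missing comparisons with the references (Example 12).

This paper treats all irreducible reciprocal matrices. From the pattern of known comparisons we compute numbers $0<\lambda_{\rm MIN}\le\lambda_{\rm MAX}$ such that

$$\overline{CI}(C_k)<\frac{\lambda_{\rm MIN}}{k-1}\ \Longrightarrow\ \text{HRE has a unique positive solution}\ \Longrightarrow\ \overline{CI}(C_k)<\frac{\lambda_{\rm MAX}}{k-1}$$

(Theorem 10). This yields sharp conditions in three situations.

- If all comparisons with the references are known, then $\lambda_{\rm MIN}=\lambda_{\rm MAX}=n-k$. The term $s_{\rm MAX}-s_{\rm MIN}$ disappears from (1), and the condition becomes necessary and sufficient for a positive solution (Corollary 11).
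- If $n-k$ is bounded and $s_{\rm MAX}\le\alpha k$ for a fixed $\alpha<1/2$, both numbers equal the *average* number of reference comparisons per non-reference alternative, up to a factor $1+O(1/k)$ (Theorem 13).
- Over all irreducible patterns, the best threshold depending on $k$ alone is $(1.439\ldots+o(1))/k^3$ (Theorem 14 and Example 16).

The first case is elementary. The difficulty arises when the alternatives are compared with different numbers of references, and some with none. Our main tool is a comparison theorem, which implies that solvability survives any rearrangement of the reference comparisons that increases no effective resistance to the reference set.

Section 2 fixes the notation, and Section 3 proves the comparison theorem. Section 4 applies it to complete matrices, giving a condition on the index of the whole matrix. Section 5 contains the main results, and Section 6 summarizes them.

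## 2. Preliminaries

### 2.1. Pairwise comparisons

An $m\times m$ PC matrix $B=[b_{ij}]$ has ones on the diagonal. Each other entry is positive or missing, and in the latter case we write $b_{ij}=b_{ji}=\,?$. All PC matrices in this paper are *reciprocal*: $b_{ij}b_{ji}=1$ for known entries.

The *graph* (or *pattern*) of $B$ has vertices $1,\dots,m$, and $i\sim j$ if $i\ne j$ and $b_{ij}$ is known. We call $B$ *irreducible* if this graph is connected. The degree of $i$ is denoted by $d_i$.

**Definition 1.** The matrix $L_B$ has diagonal entries $d_i$, entries $-b_{ij}$ for $i\sim j$, and zeros elsewhere. Replacing all known $b_{ij}$ by $1$ gives the Laplacian $L$ of the graph.

### 2.2. Inconsistency measures

Harker's matrix is obtained from $B$ by replacing the missing entries with zeros and adding their number in each row to the diagonal entry. Thus it equals $H=mI-L_B$. Harker's index is

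$$\overline{CI}(B)=\frac{\rho(H)-m}{m-1},$$

where $\rho$ is the spectral radius. For a complete matrix $H=B$, and this is Saaty's index $CI(B)$.

### 2.3. Facts from linear algebra

Inequalities between vectors or matrices are entrywise, and $x>0$ means that all entries are positive. We write $e_i$ for the unit vectors, $\mathbf 1$ and $J$ for the vector and the matrix of ones, and $\circ$ for the entrywise product.

A *Z-matrix* is a matrix $M=tI-N$ with $t$ real and $N\ge0$. The number $\mu(M)=t-\rho(N)$ is its smallest real eigenvalue. In particular,

$$\mu(L_B+tI)=t-(m-1)\overline{CI}(B).\tag{2}$$

We use the following standard facts [2, Chapters 2 and 6]. Matrices of order one count as irreducible.

**Theorem 2.** *Let $M$ be a Z-matrix.*

*(a) The following are equivalent: $\mu(M)>0$; $M^{-1}$ exists and is nonnegative; $Mx>0$ for some $x>0$. These properties pass to principal submatrices.*

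*(b) If $M$ is irreducible, then $\mu(M)$ has positive left and right eigenvectors. If also $\mu(M)>0$, then $M^{-1}>0$.*

*(c) If $M$ is irreducible, $x>0$ and $Mx\ge0$, then $\mu(M)\ge0$, with equality exactly when $Mx=0$.*

Part (c) follows by multiplying $Mx$ by the left eigenvector from (b).

### 2.4. The arithmetic HRE

Let $1<k<n$, and let $C$ be an irreducible PC matrix for alternatives $a_1,\dots,a_n$. The positive weights $w(a_{k+1}),\dots,w(a_n)$ are given, and $C_k$ is the leading $k\times k$ block of $C$.

For $i\le k$, let $s_i$ be the number of missing entries in row $i$ of $C_k$, so that $d_i=k-1-s_i$ in the graph of $C_k$. Let $q_i$ be the number of references compared with $a_i$, and put $q=(q_1,\dots,q_k)^T$ and $Q=\operatorname{diag}(q)$. The subscripts MIN and MAX denote extreme values over $i\le k$.

The method [8, 11] requires $w(a_i)$ to be the mean of the known products $c_{ij}w(a_j)$, $j\ne i$. In matrix form,

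$$(L_{C_k}+Q)w=\beta,\qquad \beta_i=\sum_{j>k,\ c_{ij}\ne?}c_{ij}w(a_j).\tag{3}$$

Dividing row $i$ by $d_i+q_i$ gives the system $A_kw=b$ of [13]. We say that HRE is *applicable* to $C$ if (3) has a solution $w>0$.

The next criterion follows the M-matrix approach of [9].

**Lemma 3.** *HRE is applicable if and only if $\mu(L_{C_k}+Q)>0$. In that case $A_k$ is invertible, so the solution is unique.*

*Proof.* The system splits into irreducible blocks, one for each component of the graph of $C_k$. Since $C$ is irreducible, each component contains an $i$ with $q_i>0$. So $\beta$ is nonnegative and nonzero on each block. If $w>0$ is a solution, Theorem 2(c) gives $\mu>0$ for every block. Conversely, if $\mu>0$, every block has a positive inverse by Theorem 2(b). ∎

**Remark 4.** In [13], $s_i$ counts missing entries first in a row of $C$ and later in a row of $C_k$. The two counts agree when all $q_i=n-k$. If the first count is used throughout, also inside Harker's matrix, then (1) reads $\rho(H')<n-s_{\rm MAX}+s_{\rm MIN}$ with $H'=nI-L_{C_k}-Q$. Lemma 3 replaces this by the exact condition $\rho(H')<n$. However, $\rho(H')$ is not a measure of the inconsistency of $C_k$, because it depends on $Q$.

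## 3. A comparison theorem

In this section $B$ is an $m\times m$ PC matrix and $L$ is the Laplacian of its graph.

The first lemma replaces the inconsistency of $B$ by a nonnegative diagonal matrix. The scaling by left and right Perron vectors in its proof is a known device; see, for example, [1].

**Lemma 5.** *Let $B$ be irreducible and let $P$ be a real diagonal matrix. There is a diagonal matrix $V\ge0$ such that*

$$\mu(L_B+X)\ge\mu(L+X-V)$$

*for every real diagonal $X$, with equality for $X=P$.*

*Proof.* Let $x,y>0$ be right and left eigenvectors of $L_B+P$ for $\mu_0=\mu(L_B+P)$. Put

$$T=\operatorname{diag}\big(\sqrt{x_i/y_i}\big),\qquad u=T^{-1}x=Ty,\qquad \tilde L=T^{-1}L_BT.$$

Then $u$ is both a right and a left eigenvector of $\tilde L+P$ for $\mu_0$. The numbers $\tilde b_{ij}=b_{ij}T_{jj}/T_{ii}$ are still reciprocal. Hence the symmetric part of $\tilde L$ is $L-W$, where

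$$W_{ij}=\tfrac12\big(\tilde b_{ij}+1/\tilde b_{ij}\big)-1\ge0\quad\text{for }i\sim j,$$

and $W_{ij}=0$ otherwise. Define $V_{ii}=(Wu)_i/u_i\ge0$. For every real vector $z$,

$$z^T(V-W)z=\sum_{i<j}W_{ij}u_iu_j\Big(\frac{z_i}{u_i}-\frac{z_j}{u_j}\Big)^2\ge0.$$

The matrix $\tilde L+X$ is similar to $L_B+X$. Let $z$ be its real unit eigenvector for $\mu(L_B+X)$. Then

$$\mu(L_B+X)=z^T(L+X-W)z\ge z^T(L+X-V)z\ge\mu(L+X-V).$$

Finally, $(L+P-V)u=(L+P-W)u=\mu_0u$, so $\mu(L+P-V)=\mu_0$ by Theorem 2(c). ∎

The second lemma shows that the diagonal of $(L+X)^{-1}$ controls its quadratic form on nonnegative vectors. Step 1 of the proof adapts an argument of Dellacherie, Martínez and San Martín on entrywise functions of inverse M-matrices [4]. Step 2 is the log-determinant argument familiar from covariance selection [5].

**Lemma 6.** *Let the graph be connected. Let $P,X$ be diagonal matrices such that $L+P$ and $L+X$ are positive definite and*

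$$[(L+X)^{-1}]_{ii}\le[(L+P)^{-1}]_{ii}\qquad(i=1,\dots,m).\tag{4}$$

*Then $h^T(L+X)^{-1}h\le h^T(L+P)^{-1}h$ for every vector $h\ge0$.*

*Proof.* We may assume $h\neq0$. Let $\Omega$ be the open convex set of $p\in\mathbb R^m$ for which $M=L+\operatorname{diag}(p)$ is positive definite. For $p\in\Omega$ put $K=M^{-1}$ and $f=Kh$. By Theorem 2(b), $K>0$ and $f>0$. By the Schur product theorem, $K\circ K$ is positive definite.

*Step 1: the vector $\nu=(K\circ K)^{-1}(f\circ f)$ is nonnegative.* Let $F=\operatorname{diag}(f)$ and $N=MF^{-1}(K\circ K)$, so that $N\nu=Mf=h$. For $i\ne j$, the equations $MK=I$ and $Mf=h$ give

$$\sum_{l\sim i}K_{lj}=M_{ii}K_{ij},\qquad \sum_{l\sim i}f_l\le M_{ii}f_i.$$

By the Cauchy–Schwarz inequality,

$$N_{ij}=M_{ii}\frac{K_{ij}^2}{f_i}-\sum_{l\sim i}\frac{K_{lj}^2}{f_l}\le M_{ii}\frac{K_{ij}^2}{f_i}-\frac{(M_{ii}K_{ij})^2}{\sum_{l\sim i}f_l}\le0.$$

So $N$ is a Z-matrix. Also $f^TN=h^TF^{-1}(K\circ K)>0$. Theorem 2(a), applied to $N^T$, gives $N^{-1}\ge0$. Hence $\nu=N^{-1}h\ge0$.

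*Step 2: the map $\Phi(p)=(K_{11},\dots,K_{mm})^T$ is a diffeomorphism from $\Omega$ onto $(0,\infty)^m$.* Since $\partial K/\partial p_j=-Ke_je_j^TK$, the Jacobian of $\Phi$ is the invertible matrix $-K\circ K$. It remains to prove bijectivity. For a vector $\sigma>0$ consider

$$\psi(p)=\sigma^Tp-\log\det(L+\operatorname{diag}(p)).$$

Its gradient is $\sigma-\Phi(p)$ and its Hessian is $K\circ K$, so it is strictly convex. On $\Omega$ we have $p_i>-d_i$, and Hadamard's determinant inequality gives

$$\psi(p)\ge\sum_i\big(\sigma_ip_i-\log(d_i+p_i)\big).$$

Thus the sublevel sets of $\psi$ are bounded. They are compact, because $\psi\to\infty$ at the boundary of $\Omega$. So $\psi$ has exactly one critical point, which is the only solution of $\Phi(p)=\sigma$.

*Step 3: interpolation.* Let $\sigma^0$ and $\sigma^1$ be the diagonals of $(L+X)^{-1}$ and $(L+P)^{-1}$. By (4), $\delta=\sigma^1-\sigma^0\ge0$. The path $p(t)=\Phi^{-1}(\sigma^0+t\delta)$, $0\le t\le1$, runs from the diagonal of $X$ to that of $P$. It satisfies $-(K\circ K)p'=\delta$. Therefore

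$$\frac{d}{dt}\,h^TKh=-(f\circ f)^Tp'=\nu^T\delta\ge0.\qquad∎$$

**Theorem 7.** *Let $B$ be any PC matrix. Let $P,X$ be diagonal matrices such that $L+P$ and $L+X$ are positive definite and (4) holds. Then*

$$\mu(L_B+P)>0\ \Longrightarrow\ \mu(L_B+X)>0.$$

*Proof.* All matrices involved are block diagonal with respect to the components of the graph, so we may assume that it is connected. Take $V$ from Lemma 5. For a positive definite $M$, the matrix $M-V$ is positive definite if and only if

$$\rho(M^{-1/2}VM^{-1/2})=\rho(V^{1/2}M^{-1}V^{1/2})<1.$$

By the equality case of Lemma 5, this holds for $M=L+P$.

The matrix $S=V^{1/2}(L+X)^{-1}V^{1/2}$ is symmetric and nonnegative, so $\rho(S)=z^TSz$ for some unit vector $z\ge0$. Lemma 6 with $h=V^{1/2}z$ gives

$$\rho(S)\le z^TV^{1/2}(L+P)^{-1}V^{1/2}z<1.$$

Hence $L+X-V$ is positive definite, and Lemma 5 gives $\mu(L_B+X)>0$. ∎

## 4. Heuristic Rating Estimation – the complete case

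Put $r=n-k$. If $C$ is complete, then $Q=rI$. By (2) and Lemma 3, HRE is applicable exactly when $CI(C_k)<r/(k-1)$, which is the invertibility condition of [13, Theorem 14].

One may also ask for a condition on the index of the whole matrix. The inequality $\rho(C_k)<\rho(C)$ does not provide one, since $\rho(C)>n$ for inconsistent $C$. Theorem 7 does.

**Theorem 8.** *Let $C$ be complete, and let $t_1$ be the positive root of $(1+r)t^2+nt=nr$. If $CI(C)<t_1/(n-1)$, then HRE is applicable.*

*Proof.* We use Theorem 7 with $B=C$ and $L=nI-J$. Choose $t$ with $(n-1)CI(C)<t<t_1$ and put $P=tI$. Then $t>0$, $\mu(L_C+P)>0$ by (2), and

$$(L+P)^{-1}=\frac1{n+t}\Big(I+\frac Jt\Big).$$

Let $X$ be diagonal, with $k$ zeros followed by $r$ entries equal to $\omega>0$. As $\omega\to\infty$, the last $r$ diagonal entries of $(L+X)^{-1}$ tend to $0$, and its leading block tends to

$$(nI_k-J_k)^{-1}=\frac1n\Big(I_k+\frac{J_k}r\Big).$$

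The inequality $t<t_1$ is equivalent to $\frac{r+1}{nr}<\frac{t+1}{t(n+t)}$. So (4) holds for large $\omega$, and $\mu(L_C+X)>0$. The leading block of $L_C+X$ is $L_{C_k}+Q$. Theorem 2(a) and Lemma 3 finish the proof. ∎

For $k\ge3$, this threshold is within a factor $\sqrt3$ of the best possible one.

**Example 9.** Let $c_{12}=c_{23}=c_{31}=\tau$, where $\tau+1/\tau-2=v:=nr/(r+3)$, and let all other pairs be tied. Put $e=e_1+e_2+e_3$. In $\mathbb R^k$ and $\mathbb R^n$, respectively,

$$(L_{C_k}+Q)\Big(e+\frac3r\mathbf 1\Big)=\Big(n-v\frac{r+3}r\Big)e=0,\qquad (L_C+tI)\Big(e+\frac3t\mathbf 1\Big)=\Big(n+t-v\frac{t+3}t\Big)e.$$

So $A_k$ is singular. The second expression vanishes at the positive root $t_3$ of $(1+r/3)t^2+nt=nr$. By Theorem 2(c) and (2), $(n-1)CI(C)=t_3$. Substituting $t=\sqrt3\,t_1$ in the last equation shows that $t_3<\sqrt3\,t_1$.

## 5. Heuristic Rating Estimation – the incomplete case

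From now on, $G$ is the graph of $C_k$ and $L$ is its Laplacian. We assume that $C$ is irreducible, but $G$ may be disconnected.

### 5.1. The two thresholds

Every component of $G$ contains an $i$ with $q_i>0$, so $L+Q$ is positive definite. For $i\le k$ and $t>0$ put

$$R_i=[(L+Q)^{-1}]_{ii},\qquad g_i(t)=[(L+tI)^{-1}]_{ii}.$$

If every known comparison is a unit resistor and the references are merged into one node, then $R_i$ is the effective resistance between $a_i$ and that node [6]. Effective resistances also occur in the statistical analysis of PC matrices [3].

By the spectral theorem, $g_i$ is continuous and decreases strictly to $0$. The indicator vector of the component of $i$ lies in the kernel of $L$, so $g_i(t)\ge1/(kt)$. Hence there is exactly one $\lambda_i>0$ with

$$g_i(\lambda_i)=R_i.\tag{5}$$

Informally, $\lambda_i$ is the number of references with which every alternative would have to be compared for $a_i$ to have the same resistance. It depends only on the pattern of $C$. Since inversion reverses the positive definite order, we have

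$$\max\Big\{q_{\rm MIN},\frac1{kR_i}\Big\}\le\lambda_i\le q_{\rm MAX}.\tag{6}$$

We can now state the main result.

**Theorem 10.** *Let $C$ be an irreducible reciprocal PC matrix and $1<k<n$.*

*(a) If $\overline{CI}(C_k)<\dfrac{\lambda_{\rm MIN}}{k-1}$, then $A_k$ is invertible and the solution of (3) is positive.*

*(b) If $\overline{CI}(C_k)\ge\dfrac{\lambda_{\rm MAX}}{k-1}$, then (3) has no positive solution.*

*(c) If $G$ contains a cycle, then some PC matrix with the same pattern has a singular $A_k$ and satisfies $\lambda_{\rm MIN}\le(k-1)\overline{CI}(C_k)\le\lambda_{\rm MAX}$.*

*Proof.* (a) By (2), $\mu(L_{C_k}+\lambda_{\rm MIN}I)>0$. By (5), $R_i\le g_i(\lambda_{\rm MIN})$ for all $i$. Theorem 7 with $P=\lambda_{\rm MIN}I$ and $X=Q$ gives $\mu(L_{C_k}+Q)>0$, and Lemma 3 applies.

(b) Suppose that a positive solution exists, so that $\mu(L_{C_k}+Q)>0$. We have $g_i(\lambda_{\rm MAX})\le R_i$ for all $i$. Theorem 7 with $P=Q$ and $X=\lambda_{\rm MAX}I$ gives $\mu(L_{C_k}+\lambda_{\rm MAX}I)>0$. By (2), $(k-1)\overline{CI}(C_k)<\lambda_{\rm MAX}$.

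(c) Choose a cycle of length $\ell\ge3$ in $G$. Give one of its comparisons the value $\tau\ge1$, and let all other compared pairs in $C_k$ be tied. The number $\mu(L_{C_k}+Q)$ is continuous in $\tau$ and positive at $\tau=1$. It tends to $-\infty$, because the nonnegative matrix $nI-L_{C_k}-Q$ has spectral radius at least $\tau^{1/\ell}$.

At its first zero $\tau_0$ the matrix $A_k$ is singular, so (a) gives the lower bound on the index. For $1\le\tau<\tau_0$ HRE is applicable, so (b) and continuity give the upper bound. ∎

**Corollary 11.** *Suppose that every non-reference alternative is compared with the same number $q_0$ of references. Then HRE is applicable if and only if $\overline{CI}(C_k)<q_0/(k-1)$. In particular, if all comparisons with the references are known, HRE is applicable if and only if*

$$\overline{CI}(C_k)<\frac{n-k}{k-1}.$$

*For each such pattern with a cycle in $G$, the threshold is attained by a matrix with singular $A_k$.*

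*Proof.* All $\lambda_i$ equal $q_0$ by (6). ∎

For instance, take one reference and $k\ge4$, and omit a single comparison inside $C_k$. The right side of (1) is then $0$, whereas the exact threshold is $1/(k-1)$.

The next example shows the effect of missing comparisons with the references.

**Example 12.** Let $n=4$, $k=3$ and

$$C=\begin{bmatrix}1&\tau&1&1\\1/\tau&1&1&?\\1&1&1&?\\1&?&?&1\end{bmatrix}.$$

Here $R_1=1$, $R_2=R_3=5/3$ and $g_i(t)=\frac{t+1}{t(t+3)}$. Thus $\lambda_{\rm MIN}=(\sqrt{51}-6)/5$ and $\lambda_{\rm MAX}=\sqrt2-1$. The two thresholds of Theorem 10 are about $0.114$ and $0.207$. Direct calculation gives

$$\det(L_{C_3}+Q)=5-\tau-1/\tau,\qquad \det(L_{C_3}+tI)=t(t+3)^2+2-\tau-1/\tau.$$

So $A_3$ is singular when $\tau+1/\tau=5$. Then $t=2\,CI(C_3)$ solves $t(t+3)^2=3$, and $CI(C_3)\approx0.140$. This lies between our thresholds and well below the value $1/2$ of the right side of (1).

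### 5.2. Explicit estimates

When $C_k$ has few missing entries, the thresholds are governed by the average $\bar q=(q_1+\dots+q_k)/k$.

**Theorem 13.** *Assume that $2s_{\rm MAX}<k$, and put $\varepsilon=5kq_{\rm MAX}^2/(k-2s_{\rm MAX})^2$. Then $|\bar q/\lambda_i-1|\le\varepsilon$ for all $i$. Consequently, HRE is applicable if*

$$\overline{CI}(C_k)<\frac{\bar q}{(1+\varepsilon)(k-1)},$$

*and it is not applicable if $\varepsilon<1$ and $\overline{CI}(C_k)\ge\dfrac{\bar q}{(1-\varepsilon)(k-1)}$.*

*Proof.* Put $\gamma=k-2s_{\rm MAX}$. We have $L=kI-J-L^c$, where $L^c$ is the Laplacian of the complement of $G$. The absolute row and column sums of $L^c$ are at most $2s_{\rm MAX}$. Hence

$$\|Lz\|_p\ge\gamma\|z\|_p\qquad\text{for }z\perp\mathbf 1,\ p\in\{1,\infty\}.\tag{7}$$

Fix $i$, and let $t=\lambda_i$, $x=(L+tI)^{-1}e_i$ and $y=(L+Q)^{-1}e_i$. Both vectors are nonnegative. Summing their defining equations gives $t\mathbf 1^Tx=1$ and $q^Ty=1$. So $Lx=e_i-tx$ and $Ly=e_i-Qy$ are differences of probability vectors.

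Write $x=\bar x\mathbf 1+x'$ and $y=\bar y\mathbf 1+y'$ with $x',y'\perp\mathbf 1$. By (7), both $x'$ and $y'$ have $1$-norm at most $2/\gamma$ and $\infty$-norm at most $1/\gamma$. The entries of $q-\frac12q_{\rm MAX}\mathbf 1$ have modulus at most $q_{\rm MAX}/2$, and $|q_j-t|\le q_{\rm MAX}$ by (6). Therefore

$$|q^Tx'|,\ |q^Ty'|\le\frac{q_{\rm MAX}}\gamma,\qquad |x'^T(Q-tI)y'|\le\frac{2q_{\rm MAX}}{\gamma^2}.\tag{8}$$

By (5), $x^T(Q-tI)y=x_i-y_i=0$. On the other hand,

$$x^TQy=\bar x+\bar y\,q^Tx'+x'^TQy',\qquad t\,x^Ty=\bar y+t\,x'^Ty'.$$

Hence $\bar x=\bar y(1-q^Tx')-x'^T(Q-tI)y'$. We multiply by $k\bar q$ and use $k\bar x=1/t$ and $k\bar q\bar y=1-q^Ty'$ to obtain

$$\frac{\bar q}{t}=(1-q^Ty')(1-q^Tx')-k\bar q\,x'^T(Q-tI)y'.$$

Since $\gamma\le k$ and $q_{\rm MAX}\ge1$, the bounds (8) give

$$\Big|\frac{\bar q}t-1\Big|\le\frac{2q_{\rm MAX}}\gamma+\frac{q_{\rm MAX}^2}{\gamma^2}+\frac{2kq_{\rm MAX}^2}{\gamma^2}\le\varepsilon.$$

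The remaining claims follow from Theorem 10. ∎

For example, let $k>5$, let $C_k$ be complete, and let only one comparison with a reference be known. Then all $\lambda_i$ lie between $1/(k+5)$ and $1/(k-5)$, although $q_{\rm MIN}=0$ and $q_{\rm MAX}=1$.

The next bound holds for every irreducible pattern. Let $\xi=1.1996\ldots$ be the positive root of $\xi\tanh\xi=1$.

**Theorem 14.** *If $C$ is an irreducible reciprocal PC matrix, $1<k<n$ and*

$$\overline{CI}(C_k)\le\frac{\xi^2}{(k-1)(k+1)^2},$$

*then HRE is applicable.*

*Proof.* Put $\kappa=\xi/(k+1)$, fix $i$, and write $R=R_i$. By Theorem 10 it suffices to prove $\lambda_i>\kappa^2$, that is, $g_i(\kappa^2)>R$.

Add to $G$ a vertex $0$, joined to each $j$ by $q_j$ parallel edges. The resulting multigraph $G_0$ is connected. Let $y=(L+Q)^{-1}e_i\ge0$ and $y_0=0$, so that $y_i=R$. For $t\ge0$, summing the equations $(L+Q)y=e_i$ over $\{j:y_j>t\}$ gives

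$$\sum_{\substack{\text{edges }jl\text{ of }G_0\\ y_l\le t<y_j}}(y_j-y_l)=\begin{cases}1,&t<R,\\0,&t\ge R.\end{cases}\tag{9}$$

Taking $t=R$ and using connectivity, we see that all $y_j\le R$. Equation (9) also shows that $y$ changes by at most $1$ along an edge. For $j\le k$, at least $j$ vertices of $G$ lie within distance $j$ of the vertex $0$. So the $j$-th smallest of $y_1,\dots,y_k$ is at most $j$. In particular, $R\le k$.

Define

$$\varphi(t)=\frac{\cosh(\kappa\min\{t,R\})}{\cosh(\kappa R)},\qquad z_j=\varphi(y_j)\quad(j=1,\dots,k).$$

By the Cauchy–Schwarz inequality and (9),

$$z^TLz\le\sum_{\substack{\text{edges }jl\text{ of }G_0\\ y_l<y_j}}(y_j-y_l)\int_{y_l}^{y_j}\varphi'(t)^2\,dt=\int_0^R\varphi'(t)^2\,dt.$$

As $\varphi$ is positive and nondecreasing, $z^Tz\le\sum_{j=1}^k\varphi(j)^2\le\int_0^{k+1}\varphi(t)^2\,dt$. On $(0,R)$ we have $\varphi'^2+\kappa^2\varphi^2=(\varphi\varphi')'$. Therefore

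$$z^T(L+\kappa^2I)z\le\kappa\tanh(\kappa R)+\kappa^2(k+1-R).\tag{10}$$

The function $t\mapsto\kappa\tanh(\kappa t)+\kappa^2(k+1-t)-1/t$ vanishes at $t=k+1$. Its derivative $t^{-2}-\kappa^2\tanh^2(\kappa t)$ is positive on $(0,k+1)$. So the right side of (10) is less than $1/R$. By the Cauchy–Schwarz inequality once more,

$$1=z_i^2\le g_i(\kappa^2)\cdot z^T(L+\kappa^2I)z<g_i(\kappa^2)/R.\qquad∎$$

### 5.3. Optimality

For a fixed pattern with unequal $q_i$, the number $\lambda_{\rm MIN}$ need not give the exact threshold, as Example 12 shows. However, if $G$ is connected, two additional alternatives are always enough to produce a failure below it.

**Theorem 15.** *Let $G$ be connected and $i\le k$. Extend the pattern by two non-reference alternatives $a',a''$, compared only with each other and with $a_i$. Some PC matrix with the extended pattern has a singular HRE matrix, while its non-reference block $B$ satisfies*

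$$(k+1)\overline{CI}(B)<\lambda_i.$$

*Here $\lambda_i$ refers to the original pattern.*

*Proof.* Give the comparison of $a'$ with $a''$ the value $\tau$, where $\tau+1/\tau=2+3/R_i$. Let all other compared pairs in $B$ be tied. For $t\ge0$, extend a vector $z\in\mathbb R^k$ with $z_i=1$ to a vector $\hat z$ by the coordinates

$$z'=\frac{2+t+\tau}{(1+t)(3+t)},\qquad z''=\frac{2+t+1/\tau}{(1+t)(3+t)}.$$

The two new coordinates of $(L_B+tI)\hat z$ vanish. The first $k$ coordinates of $L_B\hat z$ form the vector $Lz-v(t)e_i$, where

$$v(t)=z'+z''-2=\frac2{1+t}+\frac{3}{R_i(1+t)(3+t)}-2.$$

This function is strictly decreasing, and $v(0)=1/R_i$.

First take $t=0$ and $z=(L+Q)^{-1}e_i/R_i$. Then $(L_B+\operatorname{diag}(Q,0,0))\hat z=0$, so the HRE matrix is singular.

Next take $t=\lambda_i$ and $z=(L+\lambda_iI)^{-1}e_i/R_i$. Then $z_i=1$ by (5), $\hat z>0$, and

$$(L_B+\lambda_iI)\hat z=(v(0)-v(\lambda_i))e_i.$$

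This vector is nonnegative and nonzero. Theorem 2(c) gives $\mu(L_B+\lambda_iI)>0$, which by (2) is the required inequality. ∎

It follows that the constant in Theorem 14 is optimal, even if only invertibility is required.

**Example 16.** Consider a path of $m$ non-reference alternatives in which only the first is compared with a single reference. The vector $y=(1,2,\dots,m)^T$ solves $(L+Q)y=e_m$, so $R_m=m$.

Fix $\zeta>\xi$ and put

$$t=2\cosh(\zeta/m)-2,\qquad z_j=\cosh\big(\zeta(j-\tfrac12)/m\big).$$

For $z=(z_1,\dots,z_m)^T$ we have $(L+tI)z=(z_{m+1}-z_m)e_m$. Hence, as $m\to\infty$,

$$\frac{R_m}{g_m(t)}=\frac{m(z_{m+1}-z_m)}{z_m}\longrightarrow\zeta\tanh\zeta>1.$$

So $\lambda_m<t$ for large $m$. Theorem 15 now gives an irreducible PC matrix with $k=m+2$ non-reference alternatives, a singular $A_k$, and

$$\overline{CI}(C_k)<\frac{t}{k-1}=\frac{\zeta^2+o(1)}{(k-1)(k+1)^2}.$$

Since $\zeta>\xi$ was arbitrary, $\xi^2$ cannot be replaced by a larger constant.

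## 6. Summary

For every irreducible reciprocal PC matrix we have given a lower and an upper inconsistency threshold for the arithmetic HRE method. Both are computed from the graph of known comparisons.

The thresholds coincide when all non-reference alternatives are compared with equally many references. In that case missing entries inside $C_k$ do not affect them, which sharpens condition (1) to an exact criterion for a positive solution. If the number of references is bounded and $s_{\rm MAX}\le\alpha k$ for a fixed $\alpha<1/2$, both are asymptotic to $\bar q/(k-1)$. In the worst case over all irreducible patterns, the admissible inconsistency is $(\xi^2+o(1))/k^3$.

For a general fixed pattern containing a cycle of non-reference alternatives, Theorem 10 places the exact threshold in an interval but does not determine it. Inside that interval, a given matrix can be checked by Lemma 3.

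## References

[1] L. Altenberg. An extension of the Rayleigh quotient to the spectral radius of asymmetric nonnegative matrices. Manuscript, 2019.

[2] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[3] L. Á. Calvo and J. Mazurek. Adaptive pairwise preference elicitation for decision support: identifying the best alternative with fewer judgments. arXiv:2611.08123, 2026.

[4] C. Dellacherie, S. Martínez, and J. San Martín. Hadamard functions of inverse M-matrices. *SIAM Journal on Matrix Analysis and Applications*, 31:289–315, 2009.

[5] A. P. Dempster. Covariance selection. *Biometrics*, 28:157–175, 1972.

[6] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[7] P. T. Harker. Alternative modes of questioning in the analytic hierarchy process. *Mathematical Modelling*, 9:353–360, 1987.

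[8] K. Kułakowski. Heuristic Rating Estimation approach to the pairwise comparisons method. *Fundamenta Informaticae*, 133:367–386, 2014.

[9] K. Kułakowski. Notes on the existence of a solution in the pairwise comparisons method using the heuristic rating estimation approach. *Annals of Mathematics and Artificial Intelligence*, 77:105–121, 2016.

[10] K. Kułakowski, K. Grobler-Dębska, and J. Wąs. Heuristic rating estimation: geometric approach. *Journal of Global Optimization*, 62:529–543, 2015.

[11] K. Kułakowski, A. Kędzior, J. Szybowski, and J. Mazurek. Mean-based incomplete pairwise comparisons method with the reference values. arXiv:2207.10783.

[12] T. L. Saaty. A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology*, 15:234–281, 1977.

[13] J. Szybowski, K. Kułakowski, and J. Mazurek. Sufficient conditions for a Heuristic Rating Estimation Method application. arXiv:2605.08991, 2026.
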